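# On Uniqueness and Universality in Stable Fractional Matchings

Claude

*Autonomous unpublished manuscript*

## Abstract

A fractional matching is stable if no man and woman would both gain expected utility by being matched wholly to each other. We ask which sets can arise as the set of all stable fractional matchings, in balanced markets with strict cardinal utilities where everyone is fully matched. Narang and Narahari state that this set is a single point exactly when the instance has the conditional mutual first preference (CMFP) property. We give a counterexample with three agents on each side and determine what holds instead. A profile of rankings gives uniqueness for *all* utilities if and only if it is CMFP. It gives uniqueness for *some* utilities if and only if both envy-graphs of a stable integral matching are acyclic. For given utilities, uniqueness holds exactly when no stable mechanism can be manipulated at the instance, and deciding this is coNP-complete. Finally, every nonempty finite simplicial complex is homotopy equivalent to the set of stable fractional matchings, throughout some open set of instances. However, this set is never a closed manifold other than a point.

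## 1 Introduction

The stable integral matchings of a marriage market are well understood. They depend only on the agents' rankings, and two runs of the Gale-Shapley algorithm [10] tell us whether there is just one. Stable fractional matchings under cardinal utilities [3] model time sharing and lotteries. They are known to form a possibly non-convex set, but little else is known about its shape. This paper asks when this set is a point, and what it can look like otherwise.

### 1.1 Uniqueness and Incentives

Narang and Narahari [13] showed that no mechanism is both stable and incentive compatible on all instances. They then identified the class CMFP, in which repeatedly pairing off agents who rank each other first exhausts the market. On this class the stable fractional matching is unique, and no stable mechanism can be manipulated.

Their Theorem 3 states that no other instance has a unique stable fractional matching. This would make uniqueness a property of the rankings alone, testable in polynomial time. We show that it depends on the intensities of preferences and is hard to test.

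### 1.2 Our Contributions

All our results concern strict preferences and equally many men and women.

- In Section 2.2, we give two instances with the same rankings, only one of which has a unique stable fractional matching. This disproves Theorem 3 of [13].
- In Section 3, we show that uniqueness is equivalent to the non-manipulability of all stable mechanisms at the instance. We also characterize the rankings for which uniqueness holds always, sometimes, or never.
- In Section 4, we encode linear systems with complementarity constraints as matching instances. It follows that deciding uniqueness is coNP-complete.
- The same encoding gives a universality theorem: the stable set can have the homotopy type of any nonempty finite complex. We also show that "homotopy type" cannot be replaced by "homeomorphism type".

### 1.3 Relevant Work

Caragiannis et al. [3] proved that the stable set can be non-convex and that maximizing welfare over it is NP-hard. Chen, Roy and Sorge [4] extended the hardness to strict preferences. These results concern optimization. Ours shows that it is already hard to tell whether there is a second feasible point. Our exponential-time test follows the method of [3] of enumerating utility thresholds.

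The closest work is [13]. We take from it the use of envy-graphs, the treatment of envy cycles, and the idea of placing a small weight on a second matching. The step in [13] that fails is the assertion that suitable weights also exist when both envy-graphs are acyclic. The uniqueness and incentive results proved there for CMFP instances are unaffected. The corollary that there are either one or uncountably many stable fractional matchings is also true, and Lemma 1 supplies a proof.

For integral matchings, CMFP is the uniqueness condition of Eeckhout [8], and Gutin, Neary and Yeo [11] characterize uniqueness. The link between uniqueness and incentives goes back to Gale and Sotomayor [9] and to Demange, Gale and Sotomayor [6]. Theorem 1 is a fractional counterpart. Echenique and Galichon [7] compare other ordinal and cardinal solution concepts. Lemma 2 is a form of the assignment duality used by Shapley and Shubik [14].

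Universality theorems for Nash equilibria are due to Datta [5] and to Balkenborg and Vermeulen [1]. There, every nonempty compact semialgebraic set occurs up to homeomorphism. We know of no earlier result of this kind for cardinally stable matchings.

## 2 Preliminaries and Overview of Main Results

### 2.1 Definitions

An instance $I$ has men $m_1,\dots,m_n$ and women $w_1,\dots,w_n$, with $n\ge2$. Man $m_i$ values $w_j$ at $U_{ij}$, and she values him at $V_{ij}$. Instances are *strict*: no agent values two partners equally.

A *fractional matching* is a doubly stochastic matrix $x$. It gives utility $\sum_j U_{ij}x_{ij}$ to $m_i$ and $\sum_i V_{ij}x_{ij}$ to $w_j$.

**Definition 1 (Stability).** The pair $(m_i,w_j)$ *blocks* $x$ if $m_i$ gets less than $U_{ij}$ and $w_j$ gets less than $V_{ij}$. The *stable set* $S(I)$ consists of the fractional matchings with no blocking pair. A mechanism is *stable* if its output is always stable for the reported utilities.

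Shifting one agent's utilities, or scaling them by a positive factor, does not change $S(I)$. We therefore use negative numbers freely, since every instance can be made positive.

**Definition 2 (CMFP).** An instance is *CMFP* if repeatedly removing a man and a woman who rank each other first among the remaining agents removes everyone.

A stable integral matching always exists [10]. We fix one, call it $\mu$, and number the agents so that $\mu$ is the identity matrix. The *spouses* $m_i,w_i$ form *couple* $i$.

**Definition 3 (Envy-graphs).** The men's envy-graph has an arc $i\to j$ if $U_{ij}>U_{ii}$. The women's has an arc $j\to i$ if $V_{ij}>V_{jj}$.

An envy-graph is acyclic exactly when $\mu$ is Pareto efficient for that side among integral matchings.

**Definition 4 (Admissibility).** An agent's *gain* at $x$ is their utility at $x$ minus their utility at $\mu$. The agent is *content* if the gain is non-negative. We call $x$ *admissible* if every couple has a content member, that is, if no couple blocks $x$.

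**Remark.** We require everyone to be fully matched, as is the default in [3], whereas the definition in [13] allows row and column sums below one. For positive utilities this affects neither uniqueness nor the homotopy type of the stable set.

To see this, let a stable $x$ have row deficits $\rho_i$, column deficits $\rho'_j$ and total deficit $\delta$. Continuously add up to $\rho_i\rho'_j/\delta$ to $x_{ij}$, adding nothing if $\delta=0$. No utility falls, so this is a deformation retraction onto $S(I)$. If $S(I)=\{\mu\}$, it follows that $x\le\mu$. Then $x=\mu$, since otherwise a couple blocks.

### 2.2 Some Structural Observations

**Observation 1.** *An instance outside CMFP can have a unique stable fractional matching, and uniqueness is not determined by the rankings.*

Consider the following rankings, listed best first. No two agents rank each other first.

| Man | Ranking | Woman | Ranking |
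|---|---|---|---|
| $m_1$ | $w_1,w_2,w_3$ | $w_1$ | $m_3,m_1,m_2$ |
| $m_2$ | $w_1,w_2,w_3$ | $w_2$ | $m_2,m_1,m_3$ |
| $m_3$ | $w_2,w_3,w_1$ | $w_3$ | $m_3,m_1,m_2$ |

Let every agent use the utilities $4,3,1$, and let $x$ be stable. If $x_{11}=1$, then $w_1$ gets $3$. Otherwise $m_1$ gets less than $4$, so $w_1$ must get at least $3$. In the same way, $m_2$ and $m_3$ get at least $3$. Thus
$$x_{31}\ge 2x_{21},\qquad x_{21}\ge 2x_{23},\qquad x_{32}\ge 2x_{31}.$$
Comparing the second row with the second column gives
$$\tfrac32x_{21}\ \ge\ x_{21}+x_{23}\ =\ x_{12}+x_{32}\ \ge\ 4x_{21}.$$
Hence $x_{21}=x_{23}=x_{12}=x_{32}=x_{31}=0$, and $x$ is the identity.

Now let every agent use $3,2,1$. The matrix with all entries $1/3$ gives everyone utility $2$. Only mutual first choices could block it, so it is a second stable matching.

Next we show that only the $n$ couples matter for uniqueness.

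**Lemma 1.** *There is $\lambda_0>0$ such that $\mu+\lambda(x-\mu)$ is stable for every admissible $x$ and every $\lambda\in[0,\lambda_0]$. Hence $S(I)=\{\mu\}$ if and only if $\mu$ is the only admissible matching. Otherwise $S(I)$ contains a segment starting at $\mu$.*

*Proof.* Let $\gamma$ and $\Gamma$ be the smallest and largest positive differences between two utilities of the same agent, and put $\lambda_0=\gamma/\Gamma$. Passing from $x$ to $\mu+\lambda(x-\mu)$ multiplies all gains by $\lambda$. So no couple blocks, and every gain is at least $-\gamma$.

Let $i\ne j$. Since $\mu$ is stable and preferences are strict, one of $m_i,w_j$ values their spouse at least $\gamma$ above the other. So $(m_i,w_j)$ does not block. The remaining claims follow because stable matchings are admissible. ∎

The following certificate forces entries of a matching to vanish. Square brackets denote indicators.

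**Lemma 2.** *Let $P,Q$ be disjoint sets of couples. Suppose that at $x$ the men in $P$ and the women in $Q$ are content. Put*
$$\sigma_{ij}=[j\in P]\,U_{jj}+[i\in Q]\,V_{ii}-[i\in P]\,U_{ij}-[j\in Q]\,V_{ij}.$$
*If $\sigma_{ij}\ge0$ for all $i\ne j$, then all these agents have gain zero, and $x_{ij}=0$ whenever $\sigma_{ij}>0$.*

*Proof.* We have $\sigma_{ii}=0$, so every term of $\sum_{i,j}\sigma_{ij}x_{ij}$ is non-negative. As $x$ is doubly stochastic, the sum equals minus the total gain of these agents, so it is at most zero. ∎

### 2.3 Overview of Main Results

Our first result identifies the instances at which stability alone guarantees truthful incentives.

**Theorem 1.** *For a strict instance $I$, the following are equivalent.*

1. *$I$ has a unique stable fractional matching.*
2. *Under every stable mechanism, no agent can gain by misreporting at $I$.*
3. *Under every stable mechanism, no coalition can misreport at $I$ so that all its members are weakly better off and one is strictly better off.*

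The second says exactly what the rankings reveal about this property.

**Theorem 2.** *Fix strict rankings and any stable integral matching $\mu$.*

*(a) The stable fractional matching is unique for all utilities inducing these rankings if and only if the rankings are CMFP.*

*(b) It is unique for some such utilities if and only if both envy-graphs of $\mu$ are acyclic. In that case it is unique whenever, for each agent, every loss from replacing the spouse by a worse partner exceeds $2n$ times every gain from a better one.*

Between these two classes of rankings the intensities decide, and the decision is hard.

**Theorem 3.** *For strict instances with rational utilities, deciding whether the stable fractional matching is unique is coNP-complete. It can be decided with $2^k$ linear programs, where $k$ counts the couples in which neither member ranks the other first. Under the Exponential Time Hypothesis, no algorithm runs in time $2^{o(n)}$ times a polynomial in the input length.*

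By Lemma 1, it is therefore NP-complete to decide whether a non-integral stable matching exists. Our last result describes the possible shapes of the stable set.

**Theorem 4.** *Let $K$ be any nonempty finite simplicial complex.*

*(a) For some $n$, there is a nonempty open set of strict instances whose stable sets are all homotopy equivalent to $K$.*

*(b) There is a strict instance whose stable set is the disjoint union of a geometric realization of $K$ and a compact star-shaped set.*

*(c) No strict instance has a stable set homeomorphic to a closed manifold other than a point.*

For example, the stable set can be homotopy equivalent to a circle and can have a circle as a component, but it cannot be a circle.

## 3 Results on Uniqueness and Incentive Compatibility

### 3.1 Non-Manipulable Instances

Suppose the men's envy-graph has a cycle. Match each man on it to the wife of his successor, and keep the other couples. All men are content, so this *cycle exchange* is admissible. Every woman who changes partner is strictly worse off, because $\mu$ is stable. The same holds with the sides reversed.

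*Proof of Theorem 1.* Assume (1), so that the truthful outcome is $\mu$. Suppose a coalition misreports and obtains $x$, at which all its members are content under their true utilities. A couple that meets the coalition has a content member. Any other couple reported truthfully and does not block $x$, so it has one too. Thus $x$ is admissible for $I$, and $x=\mu$ by Lemma 1. This proves (3), which implies (2).

Now suppose $x\neq\mu$ is stable. We first find a stable $x'$ at which some agent has negative gain. If $x$ itself does not qualify, every man $m_i$ with $x_{ii}<1$ has positive weight on some $w_j$ whom he prefers to $w_i$. Then $x_{jj}<1$ as well. So the men's envy-graph has a cycle, and applying Lemma 1 to the cycle exchange gives $x'$.

Obtain $I'$ from $I$ by giving this agent any different strict report that ranks their spouse first. Then $\mu$ is stable in $I'$. A stable mechanism that selects $x'$ at $I$ and $\mu$ at $I'$ violates (2). ∎

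### 3.2 The Role of the Rankings

*Proof of Theorem 2.* (a) In a CMFP instance, induction along the order of removal shows that each removed pair has weight one in every stable matching [13, Lemma 2].

Conversely, suppose the removal process stops with some agents left. There are then at least two on each side. Give every agent utility $n^{-k}$ for their $k$-th choice. Match the removed pairs integrally and the remaining agents uniformly.

A pair containing a removed agent does not block, because its earliest-removed member already has their best partner among those present at that time. Each remaining agent gets at least $1/n$ times the value of their favourite remaining partner. This is at least the value of any other remaining partner. So a blocking pair would consist of mutual favourites among the remaining agents, and there are none. The matching is stable and non-integral, so it differs from $\mu$.

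(b) If an envy-graph has a cycle, the cycle exchange and Lemma 1 rule out uniqueness for all utilities.

Suppose both graphs are acyclic and the stated condition on losses holds. It holds, for example, when every agent values their $k$-th choice at $-(2n+1)^k$. Choose numberings $p,q$ of the couples by $1,\dots,n$ that increase along the arcs of the men's and the women's envy-graph, respectively. Rescale each agent so that all gains from better partners are below $1$ and all losses from worse partners exceed $2n$. Then shift so that $U_{ii}=p_i$ and $V_{ii}=q_i$.

Let $i\ne j$. If $m_i$ prefers $w_j$ to his wife, then $U_{ij}<p_i+1\le p_j$. Otherwise $U_{ij}<-n$. The analogous statements hold for $w_j$, and the two do not both prefer each other. Hence
$$U_{ij}<p_j,\qquad V_{ij}<q_i,\qquad U_{ij}+V_{ij}<0.$$

Given an admissible $x$, let $P$ be the set of couples whose man is content and let $Q$ be the rest. For $i\ne j$, the number $\sigma_{ij}$ is one of
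$$p_j-U_{ij},\qquad q_i-V_{ij},\qquad -U_{ij}-V_{ij},\qquad p_j+q_i.$$
All four are positive. So $x=\mu$ by Lemma 2. ∎

## 4 Results on Hardness and Universality

Let $A\in\{0,1,-1\}^{R\times N}$ have no zero column, and let $G$ be a simple graph on the variables $1,\dots,N$. We build an instance whose admissible matchings encode the cone
$$C=\{y\in\mathbb R_{\ge0}^N:\ Ay=0,\ \ y_uy_v=0\text{ for each edge }uv\text{ of }G\}.$$

The off-diagonal part of a fractional matching is a circulation on the couples. A man's gain is a linear form in the flow leaving his couple, and a woman's gain is a linear form in the flow entering hers. We use men to copy variables and women to check equations. A couple whose members both have such a job will be able to do only one of them, which enforces $y_uy_v=0$.

### 4.1 A Network for a Linear System

For each edge $f=uv$ of $G$, add two variables $f',f''$. Add the equation $y_{f'}=y_u$ twice and the equation $y_{f''}=y_v$ once. Call the latter $e_f$, and list the equations $e_f$ after all the others. This changes $C$ only by a linear isomorphism, and we keep the names $A,R,N,C$. Let $d_v\ge1$ be the number of equations containing variable $v$.

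The network has the following nodes:

- *splitters*: a node $s$, and nodes $(v,k)$ for each variable $v$ and $1\le k\le d_v$;
- *mergers*: a node $t$, and the equations $e=1,\dots,R$;
- one further node $h$.

Each node has a potential $\varphi$. Put $\varphi(s)=\varphi(t)=\varphi(h)=0$ and $\varphi(e)=-e(N+1)$. If $e$ is the $k$-th equation containing $v$, put
$$c_{v,k}=\varphi(e)+vA_{ev}<0.$$
Choose integers $B_v>\sum_k|c_{v,k}|$ and put
$$\varphi(v,k)=\frac{B_v+\sum_{l\ge k}c_{v,l}}{d_v-k+2}>0.$$
We choose the $B_v$ one at a time so that they are distinct and the numbers $\varphi(v,1)$ are distinct. Each choice has to avoid fewer than $2N$ values.

The table lists all arcs, their labels, and a flow depending on $y\in\mathbb R^N$ and $r\in\mathbb R$. Here $z_v=y_v/v$ and
$$D=\sum_v\varphi(v,1)(d_v+1)z_v,\qquad F(y)=D+\sum_v(d_v+1)z_v.$$
Note that $F$ is a linear form with positive coefficients.

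| Arc | Label | Flow |
|---|---|---|
| $s\to(v,1)$ | $\varphi(v,1)$ | $(d_v+1)z_v$ |
| $(v,k)\to(v,k+1)$, for $k<d_v$ | $\varphi(v,k+1)$ | $(d_v-k+1)z_v$ |
| $(v,d_v)\to t$ | $B_v$ | $z_v$ |
| $(v,k)\to$ the $k$-th equation containing $v$ | $c_{v,k}$ | $z_v$ |
| $e\to t$ | $\varphi(e)$ | $\sum_{v:A_{ev}\ne0}z_v$ |
| $s\to t$ | $-1$ | $D$ |
| $t\to s$ | none | $F(y)-r$ |
| $t\to h$ and $h\to s$ | none | $r$ |

Call a non-negative circulation *balanced* if
$$\sum(\text{label}-\varphi(a))\cdot\text{flow}=0$$
at every node $a\ne h$. The sum runs over the outgoing arcs of a splitter and over the incoming arcs of a merger.

**Lemma 3.** *The balanced circulations are exactly the flows in the table with $y\ge0$, $Ay=0$ and $0\le r\le F(y)$.*

*Proof.* The splitter $(v,k)$ has two outgoing arcs, one with a negative label and one with a positive label. Its potential is their average with weights $1$ and $d_v-k+1$. So it is balanced exactly when its flow divides in this ratio. Given the flow on $s\to(v,1)$, which defines $z_v$, this forces the next three rows of the table.

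Balance at $s$ says that $s\to t$ carries $D$. Conservation gives the remaining rows. Balance at $e$ reads $\sum_v vA_{ev}z_v=0$, that is, $(Ay)_e=0$. Finally, since $D=\sum_v(B_v+\sum_kc_{v,k})z_v$, the balance sum at $t$ is
$$\sum_vB_vz_v+\sum_e\varphi(e)\sum_{v:A_{ev}\neq0}z_v-D=-\sum_e(Ay)_e,$$
which then vanishes. ∎

### 4.2 From the Network to a Matching Instance

Give each node its own couple, except that for each edge $f$ the splitter $(f',1)$ and the merger $e_f$ share a couple. For an unshared node $a$, write $m_a,w_a$ for the members of its couple.

The arcs leaving a shared couple go to three distinct unshared nodes: the first equation containing $f'$, the node $(f',2)$, and $t$. The arcs entering it also come from three distinct unshared nodes: $s$, the node $(f'',1)$, and a splitter of the original variable $v$. Hence no arc stays inside a couple, and

> (∗) at most one arc goes from any couple to any other.

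Take $L$ larger than the absolute values of all labels and potentials. By *fillers* we mean distinct numbers below $-L$. The utilities are as follows.

- If couple $i$ contains a splitter $a$, then $U_{ii}=\varphi(a)$. If an arc goes from $a$ into couple $j$, then $U_{ij}$ is its label. The other $U_{ij}$ are fillers.
- If couple $j$ contains a merger $b$, then $V_{jj}=-\varphi(b)$. If an arc goes from couple $i$ into $b$, then $V_{ij}$ is minus its label. The other $V_{ij}$ are fillers.
- All remaining agents except $m_h$ are *passive*. They value their spouse at $0$ and the others at arbitrary distinct negative numbers.
- The man $m_h$ values his wife at $0$ and the passive woman $w_s$ at $1$. His other utilities are arbitrary, provided that there are no ties and only passive women get positive values.

The instance is strict. The labels leaving each splitter differ from each other and from its potential. The same holds for the labels entering each merger, since the nonzero numbers $vA_{ev}$ in a row are distinct, the $B_v$ are distinct and positive, and $\varphi(e)\le-2$.

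The identity matching $\mu$ is stable. Indeed, a blocking pair $(m_i,w_j)$ contains no passive agent, and so does not contain $m_h$. Both utilities therefore come from labels, and by (∗) from the same label. Thus $U_{ij}+V_{ij}=0$. This contradicts $U_{ij}>U_{ii}\ge0$ and $V_{ij}>V_{jj}\ge0$.

Let $x(y,r)$ be the matrix whose off-diagonal entry $(i,j)$ is the flow in the table from couple $i$ to couple $j$, with the diagonal chosen to make the row sums one. This is an injective affine function of $(y,r)$, and $x(0,0)=\mu$.

**Lemma 4.** *The admissible matchings are exactly the matrices $x(y,r)$ with $y\in C$ and $0\le r\le F(y)\le1$.*

*Proof.* Let $x$ be admissible. A passive agent in couple $i$ is content only if $x_{ii}=1$. So the spouse of a passive agent is always content. In each couple other than that of $h$, we can therefore choose an *active* node: a splitter whose man is content, or a merger whose woman is content. Put the couple in $P$ or in $Q$ accordingly. Call $h$ active too, and put its couple in neither set.

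Let $a,b$ be the active nodes of couples $i\ne j$. We claim that $\sigma_{ij}=0$ if $a\to b$ is an arc, and that $\sigma_{ij}>0$ otherwise.

1. *Both are splitters.* Then $\sigma_{ij}=\varphi(b)-U_{ij}$, which is zero on an arc. Otherwise $U_{ij}$ is a filler or the label of an arc into an equation sharing a couple with $b$. Either way $U_{ij}<0\le\varphi(b)$.
2. *Both are mergers.* Then $\sigma_{ij}=-\varphi(a)-V_{ij}$, which is zero on an arc and positive for a filler. The only other possibility is that $a=e_f$ and an arc goes from $(f',1)$ to $b$. Then $b$ is an equation listed before $a$, so $\sigma_{ij}=c_{f',1}-\varphi(a)\ge(N+1)-N>0$.
3. *$a$ is a splitter and $b$ is a merger.* Then $\sigma_{ij}=-U_{ij}-V_{ij}$, which is zero on an arc. Otherwise one of the two utilities is a filler, by (∗), and $\sigma_{ij}>0$.
4. *$a$ is a merger or $h$, and $b$ is a splitter or $h$.* Then $\sigma_{ij}=\varphi(b)-\varphi(a)\ge0$. Equality holds exactly for $t\to s$, $t\to h$ and $h\to s$.
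5. *$a$ is a splitter and $b=h$, or $a=h$ and $b$ is a merger.* There is no arc, and $\sigma_{ij}$ is minus a filler.

By Lemma 2, the off-diagonal part of $x$ is a circulation that uses only arcs between active nodes, and the chosen agents have gain zero. Their gains are, up to sign, the balance sums of the active nodes. Inactive nodes carry no flow, so the circulation is balanced. Lemma 3 now gives $x=x(y,r)$ with $y\ge0$, $Ay=0$ and $0\le r\le F(y)$.

For an edge $f=uv$, the node $(f',1)$ carries flow exactly when $y_u>0$, and $e_f$ carries flow exactly when $y_v>0$. One of them is inactive, so $y\in C$. The flow through $s$ is $F(y)$, so $F(y)\le1$.

Conversely, take $(y,r)$ as in the statement. Every cycle of the network passes through $s$, so no node carries more than $F(y)\le1$. At most one node of each couple carries flow. Hence $x(y,r)$ is doubly stochastic, and by balance every couple other than that of $h$ has a member with gain zero. The gain of $m_h$ is $r\ge0$. ∎

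### 4.3 Hardness of Deciding Uniqueness

*Proof of Theorem 3.* For a partition $(P,Q)$ of the couples, consider the linear program that maximizes $\sum_{i\ne j}x_{ij}$ over the fractional matchings at which the men in $P$ and the women in $Q$ are content. By Lemma 1, uniqueness fails exactly when some partition gives a positive optimum. So the problem is in coNP.

If an agent ranks their spouse first, that spouse is content at every admissible matching, and we may fix the side of this couple. This leaves $2^k$ partitions.

For hardness, take a 3-CNF formula with no repeated literal in a clause. Use a variable $y_\top$, a variable $y_\ell$ for each literal, and a variable $y_\kappa$ for each clause. Let $G$ join each literal to its negation, and impose
$$y_\ell+y_{\neg\ell}=y_\top,\qquad \sum_{\ell\in\kappa}y_\ell=y_\top+y_\kappa.$$

A nonzero $y\in C$ has $y_\top>0$. Exactly one literal of each complementary pair is then positive, and every clause contains a positive literal. Conversely, a satisfying assignment gives a point of $C$ with $y_\top=1$. By Lemmas 1 and 4, the instance has a unique stable fractional matching if and only if the formula is unsatisfiable.

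The construction takes polynomial time, and the number of couples is linear in the size of the formula. Under the Exponential Time Hypothesis, 3-SAT cannot be solved in time subexponential in the number of variables plus clauses [12]. This gives the last claim. ∎

### 4.4 The Shape of the Stable Set

We now prove Theorem 4. The idea is to cut the required shape out of the admissible set with two further potential blocking pairs.

#### The Two Special Pairs

Replace $K$ by its barycentric subdivision. Then a set of vertices spans a simplex exactly when its members are pairwise adjacent. Take one variable for each vertex, and let $G$ join the non-adjacent pairs. For a set $J$ of vertices to be chosen later, add variables $\alpha,\beta$ and the equations
$$y_\alpha=\sum_{v\text{ a vertex}}y_v,\qquad y_\beta=\sum_{v\in J}y_v.$$

Apply the construction above. The slice $Z=\{y\in C:F(y)=1\}$ is a geometric realization of $K$. Fix $\eta>0$ smaller than the minimum of $y_\alpha$ on $Z$.

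Let $w_\alpha,w_\beta$ be the passive women at the splitters $(\alpha,1)$ and $(\beta,1)$. Each of these nodes receives flow only from $s$. So we can choose the women's utilities for $m_s$ to make their gains at $x(y,r)$ equal to $-y_\alpha$ and $-y_\beta$. Let the passive man $m_t$ value $w_s$ at $-1$ and $w_h$ at $-2$, so that his gain is $-F(y)-r$. Recall that the gain of $m_h$ is $r$.

For small $\varepsilon>0$, set the utilities of two *special pairs* as follows.

| Pair | Man's value | Woman's value |
|---|---|---|
| $(m_t,w_\alpha)$ | $-2\varepsilon$ | $-\eta\varepsilon$ |
| $(m_h,w_\beta)$ | $\varepsilon$ | $-\eta\varepsilon$ |

All other utilities are independent of $\varepsilon$. For small $\varepsilon$, the resulting instance $I$ satisfies the rules of Section 4.2. Let $T$ be the set of matchings blocked by no couple and by neither special pair.

By Lemma 4, we may write an admissible matching as $x(\varepsilon y,\varepsilon r)$. The first special pair blocks it exactly when $F(y)+r>2$ and $y_\alpha>\eta$. The former inequality implies $F(y)>1$, and hence implies the latter. The second special pair blocks exactly when $r<1$ and $y_\beta>\eta$.

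The inequalities $1\le r\le F(y)$ and $F(y)+r\le2$ force $r=F(y)=1$. So for $\varepsilon\le1/2$, the set $T$ is an affine copy of $X\cup Y$, where
$$X=Z\times\{1\},\qquad Y=\{(y,r):\ y\in C,\ 0\le r\le F(y),\ F(y)+r\le2,\ y_\beta\le\eta\}.$$
Both are compact polyhedra, and $Y$ is star-shaped about the origin.

All gains on $T$ are $O(\varepsilon)$. Each pair that is neither a couple nor special has a member who prefers their spouse by a margin independent of $\varepsilon$. So for small $\varepsilon$,

> (∗∗) at every point of $T$, each such pair has a member whose utility strictly exceeds their value for the other.

Fix such an $\varepsilon$. Then $S(I)=T$.

#### Choosing the Set $J$

If $J$ contains all vertices, then $y_\beta=y_\alpha>\eta$ on $Z$. So $X\cap Y=\varnothing$, which proves (b).

Now let $J$ contain all vertices but one, say $v_0$. A point $y\in Z$ with $y_\beta\le\eta$ has $y_{v_0}=y_\alpha-y_\beta>0$, so it lies in a simplex containing $v_0$. As $y_\beta$ vanishes at the vertex $v_0$, the set $X\cap Y$ is star-shaped about that vertex.

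A contractible compact polyhedron deformation retracts onto any contractible subpolyhedron. So $Y$ deformation retracts onto $X\cap Y$, and $X\cup Y$ onto $X$. Thus $S(I)$ is homotopy equivalent to $K$.

#### Passing to an Open Set of Instances

To finish (a), we use three standard facts of semialgebraic geometry [2, Chapters 2 and 9].

- (Hardt triviality.) The parameter space of a semialgebraic family of sets has a finite semialgebraic partition such that the sets over each part are homeomorphic.
- (Curve selection and monotonicity.) Any point in the closure of a semialgebraic set is the start of a continuous semialgebraic curve that otherwise lies in the set and has monotone coordinates.
- If $g\ge0$ is continuous and semialgebraic on a compact semialgebraic set, then $\{g\le\tau\}$ deformation retracts onto $\{g=0\}$ for all small $\tau>0$.

Let $\theta\ge0$ have one coordinate for each utility, except the utilities for spouses and the four special ones. Obtain $I_\theta$ by adding $\theta$ to these utilities, and define $T_\theta$ as we defined $T$. The thresholds defining $T_\theta$ are fixed, while expected utilities are non-decreasing in $\theta$. So $T_\theta$ grows with $\theta$. The family is semialgebraic and has a closed graph. By compactness and (∗∗), for small $\theta$ the instance $I_\theta$ is strict and $S(I_\theta)=T_\theta$.

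The interiors of the parts in Hardt's partition have dense union. Hence there is an open semialgebraic set $\Omega$ of small positive $\theta$, with $0$ in its closure, on which the homeomorphism type of $T_\theta$ is constant. Choose a curve $\theta(\tau)$ from $0$ into $\Omega$ with non-decreasing coordinates, and put
$$E_\tau=\{(x,\tau'):\ 0\le\tau'\le\tau,\ x\in T_{\theta(\tau')}\}.$$

Raising $\tau'$ to $\tau$ is a deformation retraction of $E_\tau$ onto a copy of $T_{\theta(\tau)}$. For small $\tau$, the third fact gives a deformation retraction of $E_\tau$ onto a copy of $T$. So $S(I_\theta)$ is homotopy equivalent to $K$ for every $\theta\in\Omega$.

Finally, take any instance close to one of these. Shift each agent's utilities to restore the value of the spouse, and rescale the four special agents to restore the four special utilities. This normalization is continuous and preserves the stable set, and it yields some $I_\theta$ with $\theta\in\Omega$. This proves (a).

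#### The Obstruction

By Lemma 1, for small $\lambda>0$ the map $x\mapsto\mu+\lambda(x-\mu)$ embeds $S(I)$ into any given neighbourhood of $\mu$ in $S(I)$. If $S(I)$ is a closed $d$-manifold, it therefore embeds in $\mathbb R^d$. For $d=0$, it is then a point. For $d\ge1$, the image is nonempty, compact and, by invariance of domain, open. This is impossible, which proves (c) and completes the proof of Theorem 4. ∎

## 5 Conclusions and Future Work

Under strict preferences, the instances at which no stable mechanism can be manipulated are those with a unique stable fractional matching. CMFP describes the rankings that guarantee this property, and acyclicity of both envy-graphs describes the rankings that allow it. Recognizing it from the utilities is coNP-complete. In general the stable set can have the homotopy type of any nonempty finite complex, although a small copy of the whole set always sits at each stable integral matching.

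Two questions remain. We have not classified the homeomorphism types of stable sets, and there may be obstructions beyond the one given by Lemma 1. Also, our hardness proof uses carefully chosen utilities, and it would be useful to know whether uniqueness is easier to test when all agents use the scores $n,n-1,\dots,1$.
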